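# The implication problem for labeled DAGs is coNEXP-complete when zero probabilities are allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A labeled directed acyclic graph (LDAG) encodes local statements of conditional and context-specific independence (CSI). Corander, Hyttinen, Kontinen, Pensar and Väänänen showed that it is coNP-hard to decide whether a further statement holds in all distributions satisfying the local ones. We determine the complexity of this problem, with the finite outcome spaces given in the input and, as in their definitions, zero probabilities allowed. The problem is coNEXP-complete, and it is $\Pi_2^p$-complete for every fixed bound $d\ge 3$ on the number of parents. Both lower bounds hold already for the marginal independence of two variables in a maximal and regular LDAG over binary variables. We also show that no sound system of rules with a bounded number of premises derives all implied statements, even with reasoning by cases. Finally we transfer these results to team semantics. All the lower bounds use zero probabilities and are not claimed for positive distributions.

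## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG) [1, 2]. The graph asserts one conditional independence (CI) statement for each variable. The consequences of these statements are well understood: they are given by *d*-separation, they can be recognized in polynomial time, and they are derivable by the semi-graphoid axioms [3].

Some independencies hold only for particular values of other variables. A lamp depends on its switch, for instance, but not when the power is off. Boutilier et al. [4] formalized this as context-specific independence (CSI). Pensar et al. [5] introduced labeled DAGs (LDAGs), in which each edge carries the contexts where its influence vanishes.

Corander et al. [6] studied which statements follow from the local statements of an LDAG. They proved that the problem is coNP-hard. They also proposed a system of inference rules, conjectured that it derives exactly the implied statements, and defined a qualitative version of CSI for databases and team semantics.

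In this article we determine the complexity of their problem. In Section 2 we prove that it is coNEXP-complete, so that it lies neither in NP nor in coNP. If the number of parents is bounded by a constant $d\ge3$, it is $\Pi_2^p$-complete. In Section 3 we observe that the conjecture of [6] fails as stated, because one of its rules is unsound for some distributions with zeros. We then prove that sound rules with a bounded number of premises cannot replace that rule: for certain LDAGs over $n$ binary variables, a rule with at least $2^{n-10}$ premises is needed besides reasoning by cases. Section 4 gives the same bounds for teams.

We use the notion of implication stated in [6, Definitions 4–6 and Conjecture 1]. It ranges over *all* distributions that satisfy the local statements, and this matters. If two sensors always agree, then an alarm that copies one of them is independent of each sensor given the other, yet it depends on the pair. Our lower bounds are built on this effect. They are not claimed for positive distributions, nor for the parametric model in which labels equate rows of a probability table even at configurations of probability zero.

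Among earlier work, the coNP lower bound of [6] adapts an argument for tree-structured tables from [2, Exercise 5.10]. Tikka et al. [7] give sufficient criteria for implied CSIs under positivity. For arbitrary sets of CI statements, implication is undecidable [8, 9] and has no finite axiomatization [10]. Makowski [11] proved that it is coNEXP-hard for binary variables. These results allow arbitrary premises and so do not apply to the local statements of an LDAG. The link between the intersection property and connectivity of the support, which underlies Lemma 6, is known [12, 13]. Lemma 10 follows the approach of Emelyanov and Ponomaryov [14], who study the decomposition of Boolean functions into variable-disjoint factors and its relation to polynomial factorization.

## 2. Labeled graphs and the complexity of implication

### 2.1. LDAGs and their models

Let $G=(\Delta,E)$ be a DAG whose nodes $\Delta=\{1,\dots,n\}$ are numbered in a topological order, and let $\Pi_j$ be the set of parents of $j$. Node $j$ is identified with a variable $X_j$ that has a finite outcome space $\mathcal X_j$. We write $\mathcal X_A=\prod_{j\in A}\mathcal X_j$. An event or configuration is *possible* if it has positive probability.

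**Definition 1 (CSI statement).** Let $A,B,C,S\subseteq\Delta$ be disjoint and let $e_C\in\mathcal X_C$. A distribution $P$ satisfies $X_A\perp X_B\mid X_C=e_C,X_S$ if $X_A$ and $X_B$ are independent given each possible event $\{X_C=e_C,X_S=e_S\}$. Equivalently, for all $e_S$, all $a,a'\in\mathcal X_A$ and all $b,b'\in\mathcal X_B$,

$$p(a,b)\,p(a',b')=p(a,b')\,p(a',b),\tag{1}$$

where $p(a,b)=P(X_A=a,X_B=b,X_C=e_C,X_S=e_S)$. The CI statements are those with $C=\emptyset$.

**Definition 2 (LDAG [5, 6]).** An LDAG $G_L$ is a DAG $G$ together with a *label* $\mathcal L_{(i,j)}\subseteq\mathcal X_{\Pi_j\setminus\{i\}}$ for each edge $(i,j)$. The set $I_{loc}(G_L)$ states that every variable is independent of its other non-descendants given its parents, and that

$$X_j\perp X_i\mid X_{\Pi_j\setminus\{i\}}=e\qquad\text{for all }(i,j)\in E\text{ and }e\in\mathcal L_{(i,j)}.$$

A *model* of $G_L$ is a distribution on $\mathcal X_\Delta$ that satisfies $I_{loc}(G_L)$. A statement is *implied* by $G_L$ if it holds in all models.

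Call $u,v\in\mathcal X_{\Pi_j}$ *linked* if they differ in exactly one coordinate $i$ and their common part belongs to $\mathcal L_{(i,j)}$. The local CI statements are equivalent to factorization according to $G$ [2], so Definition 2 can be restated as follows.

**Lemma 3.** *A distribution $P$ is a model of $G_L$ if and only if it factorizes according to $G$ and $P(X_j\mid X_{\Pi_j}=u)=P(X_j\mid X_{\Pi_j}=v)$ whenever $u$ and $v$ are linked and both possible.*

Following [5], an LDAG is *maximal* if $e\in\mathcal L_{(i,j)}$ whenever all configurations in $\{e\}\times\mathcal X_i$ are connected by chains of links. It is *regular* if no label $\mathcal L_{(i,j)}$ is all of $\mathcal X_{\Pi_j\setminus\{i\}}$.

The input of the *implication problem* is an LDAG, with its outcome spaces and labels listed, and a CSI statement. The question is whether the statement is implied. Our upper bounds also allow labels abbreviated by wildcards, since they only require that membership in a label be decidable in polynomial time.

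**Theorem 4.**

1. *The implication problem for LDAGs is coNEXP-complete.*
2. *For every fixed $d\ge3$, its restriction to LDAGs in which each node has at most $d$ parents is $\Pi_2^p$-complete.*

*Both lower bounds hold under polynomial-time many-one reductions, for maximal and regular LDAGs over binary variables and for statements $X_a\perp X_b$ about two single variables.*

The next two subsections prove the theorem.

### 2.2. Hardness of determining the implied independencies

Fix a model, and let $\mathcal E$ be a possible event determined by the non-descendants of a node $j$. We say that $j$ is *idle on* $\mathcal E$ if $P(X_j\mid X_{\Pi_j}=u)$ is the same for all $u$ that are possible given $\mathcal E$. By the local CI statement of $j$, the variable $X_j$ is then independent, given $\mathcal E$, of the set of all its non-descendants, including its parents. A node is *idle* if it is idle on the sure event.

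**Definition 5 (Agreement node).** An *agreement node* is a node $W$ with three binary parents $T,Q,K$ and the following labels. The labels of $T\to W$ and $Q\to W$ each consist of the two configurations with $K=0$. The label of $K\to W$ is empty.

The parent $K$ serves only to keep our LDAGs regular.

**Lemma 6.** *Let $W$ be an agreement node with parents $T,Q,K$, and consider a model in which $K=0$ almost surely. Suppose that $\mathcal E$ is a possible event such that $T$ and $Q$ are independent given $\mathcal E$, and one of $T,Q$ is independent of $\mathcal E$. Then $W$ is idle.*

PROOF. By symmetry assume that $T$ is independent of $\mathcal E$. Choose $q_0$ with $P(Q=q_0\mid\mathcal E)>0$. For every possible value $t$ of $T$, the configuration $(t,q_0,0)$ is then possible, and these configurations are linked to each other. Every possible configuration $(t,q,0)$ is equal or linked to $(t,q_0,0)$. The claim follows from Lemma 3. □

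We reduce from the following problem. A *constrained network* $(N,\psi)$ consists of a DAG $N$ over Boolean variables, distinguished roots $Z_1,\dots,Z_l$ ($l\ge1$) called *inputs*, and a 3-CNF formula $\psi$ over the nodes. A literal may be repeated in a clause. A *strategy* assigns to each non-input node a Boolean function of its parents. It is *winning* if, for every value of the inputs, the resulting assignment satisfies $\psi$.

**Lemma 7.** *Deciding whether a constrained network has a winning strategy is NEXP-hard. It is $\Sigma_2^p$-hard if every node has at most two parents. In both cases we may assume that there are nodes $U$ and $V$ such that $\psi$ entails*

$$U\leftrightarrow (Z_1\wedge\dots\wedge Z_l)\qquad\text{and}\qquad V\leftrightarrow(\neg Z_1\wedge\dots\wedge\neg Z_l).\tag{2}$$

PROOF. A dependency quantified Boolean formula consists of universal variables, existential variables each equipped with a set of universal variables, and a propositional matrix. It is true if the existential variables can be replaced by functions of their sets so that the matrix becomes a tautology. Deciding truth is NEXP-complete [15]. If all the sets are empty, this is the $\Sigma_2^p$-complete truth problem for $\exists\forall$-formulas [16].

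Take the universal variables as inputs, and give each existential variable its set as parents. Write the matrix as a circuit of fan-in at most two, and add a node for each gate, with the arguments of the gate as parents. Let $\psi$ say that each gate has the correct value and that the output is 1. This requires at most three literals per clause, and a winning strategy exists exactly when the formula is true.

Finally, add gates and their defining clauses for the two conjunctions in (2). This does not affect the existence of a winning strategy. □

Let $(N,\psi)$ be as in Lemma 7, with clauses $\ell_{t,1}\vee\ell_{t,2}\vee\ell_{t,3}$ for $1\le t\le r$. The LDAG $G_L(N,\psi)$ consists of $N$, with empty labels, and the following binary nodes. An edge is said to vanish in the contexts that form its label. Labels not mentioned are empty.

| Node | Parents | Labels |
|---|---|---|
| $K$, $Y_0$ | none | |
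| $Y_{t,s}$ ($1\le t\le r$, $1\le s\le3$) | $Y_{t-1}$ and the variable of $\ell_{t,s}$ | the edge from $Y_{t-1}$ vanishes if $\ell_{t,s}$ is false |
| $Y_t$ ($1\le t\le r$) | $Y_{t,1},Y_{t,2},Y_{t,3}$ | |
| $W_1$ | $Y_0,Y_r,K$ | agreement node |
| $T$ | $U,Y_0$ | the edge from $U$ vanishes if $Y_0=0$, the edge from $Y_0$ if $U=0$ |
| $Q$ | $U,W_1$ | |
| $W_2$ | $T,Q,K$ | agreement node |
| $X_a$ | $W_2,K$ | the edge from $W_2$ vanishes if $K=1$ |
| $X_b$ | $V,Y_0$ | the edge from $V$ vanishes if $Y_0=1$, the edge from $Y_0$ if $V=0$ |

The chain from $Y_0$ to $Y_r$ is a variant of the one in [2, 6]. It can transmit $Y_0$ under exactly those assignments that satisfy $\psi$. The node $W_1$ turns this into a test of *all* possible assignments. The nodes below it in the table ensure that a dependence between $X_a$ and $X_b$ requires this test to succeed and all inputs to be possible.

The LDAG is computable in polynomial time, every new node has at most three parents, and regularity is clear. For maximality, consider the nontrivial connected components of the link relation. They are a single linked pair at $Y_{t,s}$ and $X_a$, a path on three configurations at $T$ and $X_b$, and the face $K=0$ at $W_1$ and $W_2$. Within each of them, any two configurations that differ in one coordinate are linked. Hence the LDAG is maximal.

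**Proposition 8.** *The statement $X_a\perp X_b$ is implied by $G_L(N,\psi)$ if and only if $(N,\psi)$ has no winning strategy. If there is a winning strategy, then in some model the events $X_a=1$ and $X_b=1$ are possible but their intersection is not.*

PROOF. Suppose first that there is a winning strategy. Let the inputs and $Y_0$ be independent and uniform, let $K=0$, and let the other nodes of $N$ follow the strategy. Put

$$Y_{t,s}=Y_{t-1}\wedge\ell_{t,s},\qquad Y_t=Y_{t,1}\vee Y_{t,2}\vee Y_{t,3},\qquad W_1=Y_0,\qquad T=U\wedge Y_0,$$

$$Q=U\wedge W_1,\qquad W_2=T,\qquad X_a=W_2\wedge\neg K,\qquad X_b=V\wedge\neg Y_0.$$

This distribution factorizes according to the graph. The functions defining $Y_{t,s}$, $T$, $X_a$ and $X_b$ take equal values on linked configurations. Since $\psi$ always holds, we have $Y_r=Y_0$, and also $Q=T$. Thus the only possible parent configurations of $W_1$ and $W_2$ are $(0,0,0)$ and $(1,1,0)$, which are not linked. By Lemma 3 we have a model. In it $X_a=U\wedge Y_0$ and $X_b=V\wedge\neg Y_0$. By (2), each of them can equal 1, but not both.

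Conversely, let $P$ be a model in which $X_a$ and $X_b$ are dependent.

*Step 1: we may assume that $K=0$ almost surely.* The node $X_b$ is not a descendant of the root $K$, so $K\perp X_b$. If $K=1$ is possible, then $X_a$ is idle on this event, so $X_a\perp X_b\mid K=1$ holds. If $X_a\perp X_b\mid K=0$ held as well, then contraction would give $X_a\perp X_b$. Hence $K=0$ is possible, and the two variables are dependent under $P(\cdot\mid K=0)$. This distribution is again a model, because conditioning on a root changes only the factor of that root. We replace $P$ by it.

Now $X_b$ is not idle, since $X_a$ is one of its non-descendants. The node $W_2$ is not idle either. Otherwise $W_2\perp X_b$, and together with $X_a\perp X_b\mid W_2$ this would give $X_a\perp X_b$.

*Step 2: the events $V=1$, $Y_0=0$ and $U=1$ are possible.* If $V=0$ almost surely, or $Y_0=1$ almost surely, then the labels make $X_b$ idle. If $U=0$ almost surely, then $T$ is idle and hence independent of its non-descendant $Q$. Lemma 6, applied to the sure event, then makes $W_2$ idle. Each case contradicts Step 1.

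*Step 3: $\psi$ holds almost surely.* Suppose that a possible assignment to $N$ falsifies the $t$-th clause, and let $\mathcal E$ be the event that this assignment occurs. The nodes $Y_{t,1},Y_{t,2},Y_{t,3}$ are idle on $\mathcal E$, so they are jointly independent of $Y_0$ given $\mathcal E$. Together with the nodes of $N$, they *d*-separate $Y_0$ from $Y_r$. Therefore $Y_0$ and $Y_r$ are independent given $\mathcal E$. The root $Y_0$ has no descendant in $N$, so it is independent of $\mathcal E$. By Lemma 6, $W_1$ is idle.

It follows that $W_1$ is independent of $(U,Y_0)$. Since $U\perp Y_0$, the pair $(U,W_1)$ is independent of $Y_0$, and by the local CI statement of $Q$ so is $Q$. Now consider the event $Y_0=0$, which is possible by Step 2. The node $T$ is idle on it, so $T$ and $Q$ are independent given it. By Lemma 6, $W_2$ is idle, contrary to Step 1.

*Step 4: there is a winning strategy.* By Steps 2 and 3 and by (2), the inputs $(1,\dots,1)$ and $(0,\dots,0)$ are possible. The inputs are independent roots, so all $2^l$ input values are possible. For each non-input node of $N$ and each possible configuration of its parents, choose a value of positive conditional probability. On the other configurations choose arbitrarily. By induction along a topological order that begins with the inputs, this strategy produces a possible assignment from every input value. By Step 3 it is winning. □

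Lemma 7 and Proposition 8 give both lower bounds of Theorem 4.

### 2.3. Matching upper bounds

We first cover the models by finitely many freely parameterized families. A *pattern* $\pi$ specifies, for each node $j$, a partition of $\mathcal X_{\Pi_j}$ into classes, and for each class $c$ a nonempty set $D_{j,c}\subseteq\mathcal X_j$. Write $c_j(x)$ for the class of $x_{\Pi_j}$, and put

$$M_\pi=\{x\in\mathcal X_\Delta: x_j\in D_{j,c_j(x)}\text{ for all }j\}.$$

The pattern is *admissible* if any two linked configurations that both occur in members of $M_\pi$ lie in the same class. A *parameter* $\theta$ for $\pi$ consists of a distribution $\theta_{j,c}$ on each set $D_{j,c}$. It defines the distribution

$$P_\theta(x)=\prod_{j}\theta_{j,c_j(x)}(x_j),$$

whose support is contained in $M_\pi$.

**Lemma 9.** *The models of $G_L$ are exactly the distributions $P_\theta$ where $\theta$ is a parameter for an admissible pattern.*

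PROOF. Every such $P_\theta$ is a model by Lemma 3. Conversely, let $P$ be a model. Group the possible parent configurations of $j$ by the conditional distribution of $X_j$ that they induce. Let $\theta_{j,c}$ be this distribution and $D_{j,c}$ its support. The impossible configurations, if any, form one more class, with arbitrary $D_{j,c}$ and $\theta_{j,c}$. Then $P=P_\theta$ and $M_\pi$ is the support of $P$. The pattern is admissible by Lemma 3. □

Next we express (1) as a polynomial identity, using the familiar representation of a network by response variables [17]. Fix a pattern. Let $I$ be the set of pairs $(j,c)$, and let $D=\prod_{\iota\in I}D_\iota$. Each $w\in D$ determines an assignment $x=x(w)$ by the recursion $x_j=w_{j,c_j(x)}$. If the coordinates $w_\iota$ are independent with distributions $\theta_\iota$, then $x(w)$ has distribution $P_\theta$.

For $J\subseteq I$ and $R\subseteq\prod_{\iota\in J}D_\iota$, define

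$$f_R=\sum_{w\in R}\ \prod_{\iota\in J}t_{\iota,w_\iota}.$$

This polynomial is homogeneous of degree one in each group of indeterminates $t_\iota=(t_{\iota,v})_{v\in D_\iota}$ with $\iota\in J$.

Given $e_S$, let $R(a,b)$ be the set of $w\in D$ for which $x(w)$ extends $(a,b,e_C,e_S)$. Under $P_\theta$ we have $p(a,b)=f_{R(a,b)}(\theta)$. Therefore, for fixed $e_S,a,a',b,b'$, equation (1) holds for all parameters if and only if

$$f_{R(a,b)}\,f_{R(a',b')}=f_{R(a,b')}\,f_{R(a',b)}\tag{3}$$

as polynomials. Indeed, the difference of the two sides is homogeneous in each group. If it vanishes at all parameters, then it vanishes on the whole positive orthant and is the zero polynomial.

Evaluating these polynomials is a counting problem. The next lemma avoids evaluation by comparing their irreducible factors.

**Lemma 10.** *Let the sets $D_\iota$ be listed, and let $R_1,\dots,R_4\subseteq D$ be given by Boolean circuits. Whether $f_{R_1}f_{R_2}=f_{R_3}f_{R_4}$ can be decided in polynomial time with an NP oracle.*

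PROOF. We have $f_R=0$ exactly when $R$ is empty, and the oracle can test this. So assume that all four sets are nonempty, and let $R$ be one of them. Write $R[J]$ for its projection to $J\subseteq I$. Membership in $R[J]$ is an NP question. Say that $J$ *splits* $R$ if $R=R[J]\times R[I\setminus J]$.

We maintain a partition of $I$ with the invariant that every set splitting $R$ is a union of blocks. Initially the blocks are singletons. In each round we ask whether there is a $w\in D\setminus R$ such that $w_J\in R[J]$ for every block $J$. This is an NP question.

If the answer is yes, we find such a $w$ by prefix search. By deleting coordinates one at a time, we then find an inclusion-minimal set $F$ with $w_F\notin R[F]$. By the choice of $w$, the set $F$ meets at least two blocks. Suppose that a set $J$ splits $R$ and that $F$ meets both $J$ and its complement. By minimality, $w_{F\cap J}$ and $w_{F\setminus J}$ both extend to members of $R$. Then so does $w_F$, a contradiction. Hence merging all blocks that meet $F$ preserves the invariant.

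After fewer than $|I|$ merges the answer is no. For the final blocks $J_1,\dots,J_q$ we then have

$$R=R[J_1]\times\dots\times R[J_q],\qquad f_R=f_{R[J_1]}\cdots f_{R[J_q]}.$$

Each factor is irreducible over $\mathbb R$. To see this, suppose that $f_{R[J_i]}=gh$ with $g$ and $h$ nonconstant. Factors of a polynomial that is homogeneous in a group of indeterminates are homogeneous in that group. So each group $t_\iota$, $\iota\in J_i$, occurs in exactly one of $g$ and $h$, with degree one. This divides $J_i$ into nonempty sets $J'$ and $J''$. Distinct pairs of monomials of $g$ and $h$ have distinct products, so $R[J_i]=R[J']\times R[J'']$. Then $J'$ splits $R$, contrary to the invariant.

All nonzero coefficients of these factors equal 1. By unique factorization, $f_{R_1}f_{R_2}=f_{R_3}f_{R_4}$ holds if and only if the two sides yield the same multiset of pairs $(J_i,R[J_i])$.

It remains to compare two such pairs that have the same block $J$. Use the oracle to find one $w^0\in R$ for each of the four sets. For a final block $J$ of $R$, we have $v\in R[J]$ if and only if $(v,w^0_{I\setminus J})\in R$. Membership in the two projections is thus decidable in polynomial time, and one oracle query decides whether they differ. □

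PROOF OF THEOREM 4. Only the upper bounds remain. By Lemma 9, a statement is not implied if and only if (3) fails for some admissible pattern and some $e_S,a,a',b,b'$.

Suppose that every node has at most $d$ parents. Then a pattern has polynomial size, and $x(w)$ is computable in polynomial time. Guess the pattern and $e_S,a,a',b,b'$. Whether a configuration occurs in $M_\pi$ is an NP question, so admissibility can be checked with an NP oracle. Then test (3) by Lemma 10. Non-implication is therefore in $\mathrm{NP}^{\mathrm{NP}}=\Sigma_2^p$.

In general, $\mathcal X_\Delta$ and all patterns have at most exponential size. The difference of the two sides of (3) has degree at most two in each indeterminate. If it is not the zero polynomial, then it is nonzero at some point with all coordinates in $\{1,2,3\}$. Normalizing each group of this point gives a parameter $\theta$ that violates (1), and the entries of $\theta_{j,c}$ are fractions with denominator at most $3|\mathcal X_j|$. We can guess the pattern and such a parameter, check admissibility by enumeration, and test (1) for $P_\theta$ in exact arithmetic, all in exponential time. Non-implication is therefore in NEXP. □

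**Corollary 11.** *The implication problem for LDAGs belongs neither to NP nor to coNP.*

PROOF. Membership in coNP would give $\mathrm{NEXP}=\mathrm{NP}$. Membership in NP would give $\mathrm{coNP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$, hence $\mathrm{NP}=\mathrm{coNP}$ and again $\mathrm{NEXP}=\mathrm{NP}$. This equality contradicts the nondeterministic time hierarchy theorem [18]. □

## 3. Limits to axiomatizing the implied CSIs

In this section we first examine the rules proposed in [6]. We then consider arbitrary sound rules.

### 3.1. CSI-separation and zero probabilities

The system of [6] consists of the semi-graphoid axioms, a rule for reasoning by cases (RC), and the CSI-rule. The RC-rule derives

$$X_A\perp X_B\mid X_C=e_C,X_{S\cup S'}$$

from the statements $X_A\perp X_B\mid X_C=e_C,X_{S'}=e_{S'},X_S$ for all $e_{S'}$, and it derives each of these from the former. The CSI-rule derives the statements given by *CSI-separation* [6, Theorem 15]. This is *d*-separation after deleting the edges that vanish throughout the context. Conjecture 1 of [6] asserts that a statement is derivable if and only if every distribution satisfying $I_{loc}(G_L)$ satisfies it.

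**Example 1.** Take binary variables $T,Q,K,W$, where $T\to Q$ is an edge and $W$ is an agreement node with parents $T,Q,K$. This LDAG is maximal and regular. In the context $K=0$ both $T\to W$ and $Q\to W$ are deleted, so CSI-separation gives $W\perp T\mid K=0$. Now let $K=0$ and let $T=Q=W$ be uniform. By Lemma 3 this is a model, and it violates the statement.

Deleting two edges at once amounts to using the intersection property, which can fail in the presence of zeros. The soundness of CSI-separation as stated in [6, Theorem 9] thus needs a further hypothesis, such as positivity. Without one, the soundness half of the conjecture is false.

### 3.2. Rules with a bounded number of premises

One might hope to replace the CSI-rule by sound rules. We show that a bounded number of premises never suffices.

**Definition 12 ($k$-derivation).** A *$k$-derivation* from $G_L$ is a finite sequence of CSI statements over its variables, each of which

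- belongs to $I_{loc}(G_L)$, or
- follows from earlier statements by the RC-rule, or
- follows from at most $k$ earlier statements, in the sense that it holds in every distribution on $\mathcal X_\Delta$ that satisfies them.

This covers every sound rule with at most $k$ premises, including rules that are valid only for the given outcome spaces.

**Theorem 13.** *For every $m\ge6$ there are a maximal and regular LDAG over $n=2m+8$ binary variables and a CSI statement implied by it that has no $k$-derivation for any $k<4^{m-1}=2^{n-10}$.*

The LDAG $G_L^m$ has roots $Z_1,Z_2,T,K$ and the following further nodes:

- $O_1$ with parents $Z_1,Z_2$, and $O_2$ with parents $Z_2,T$;
- $Y_{h,i}$ with the single parent $Z_h$, for $h\in\{1,2\}$ and $1\le i\le m$;
- $Q$ with parents $T,Z_1,Z_2$ and all $Y_{h,i}$;
- an agreement node $W$ with parents $T,Q,K$.

The label of $T\to Q$ consists of the assignments that violate

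$$\bigoplus_{h,i}Y_{h,i}=Z_1Z_2.\tag{4}$$

All remaining labels are empty. The links at $Q$ form disjoint pairs, and those at $W$ connect the face $K=0$, so $G_L^m$ is maximal and regular. Equation (4) is the winning condition of the CHSH game [19], with each answer written as a parity of $m$ bits. Let $\phi$ be the statement

$$Z_1\perp W\mid K=0,\{O_1,O_2\}.$$

**Lemma 14.** *The statement $\phi$ is implied by $G_L^m$.*

PROOF. Suppose that a model violates $\phi$. Conditioning on the root $K$, we may assume that $K=0$ almost surely. Then $W$ is not idle and $Z_1$ is not constant.

By the label of $Q\to W$, the conditional distribution of $W$ depends only on $T$. Hence the marginal distribution of $Z_1,O_1,Z_2,O_2,T,W$ factorizes according to

$$Z_1\to O_1\leftarrow Z_2\to O_2\leftarrow T\to W.$$

In this graph $\{O_1,O_2,Z_2\}$ *d*-separates $Z_1$ from $W$, so $Z_2$ is not constant either.

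Suppose that some assignment violating (4) is possible. The root $T$ is independent of the event that this assignment occurs, and by the label, $T$ and $Q$ are independent given that event. Lemma 6 then makes $W$ idle, a contradiction. So (4) holds almost surely.

For $h\in\{1,2\}$ and $z\in\{0,1\}$, choose a value of $(Y_{h,1},\dots,Y_{h,m})$ that is possible given $Z_h=z$, and let $g_h(z)$ be its parity. The vectors $(Z_h,Y_{h,1},\dots,Y_{h,m})$ for $h=1$ and $h=2$ are independent. Hence $g_1(z_1)\oplus g_2(z_2)=z_1z_2$ for all four pairs $(z_1,z_2)$. Adding these four equations modulo 2 gives $0=1$. □

As in classical proofs of non-axiomatizability [10, 20], we use distributions that satisfy almost all of the premises. For $y\in\{0,1\}^{2m}$, define $P_y$ by letting $Z_1,Z_2,T$ be independent and uniform and putting

$$K=0,\qquad O_1=Z_1\oplus Z_2,\qquad O_2=Z_2\oplus T,\qquad Y_{h,i}=y_{h,i}\oplus Z_h,\qquad Q=W=T.$$

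For a statement $\chi$, let $\mathrm{Bad}(\chi)$ be the set of all $y$ such that $P_y$ violates $\chi$. For implied statements, the size of this set has a gap.

**Lemma 15.** *If $\chi$ is implied by $G_L^m$, then $|\mathrm{Bad}(\chi)|\le4$ or $|\mathrm{Bad}(\chi)|=4^m$.*

PROOF. Let $\chi$ be $X_A\perp X_B\mid X_C=e_C,X_S$. Its truth is not affected by exchanging the two values of a variable outside $C$.

If $C$ contains no $Y$-node, then such exchanges carry each $P_y$ to every other. So $\mathrm{Bad}(\chi)$ is empty or contains all $y$.

If $C$ contains all $Y$-nodes, then $e_C$ and a value of $(Z_1,Z_2)$ determine $y$. The context is thus possible for at most four $y$, and $|\mathrm{Bad}(\chi)|\le4$.

Finally, let $C$ contain some $Y_{h,i}$ but not all $Y$-nodes. We show that $\mathrm{Bad}(\chi)$ is empty. Suppose that $P_y$ violates $\chi$. The context is then possible, and under $P_y$ it fixes a value $z$ of $Z_h$. Replace the root $Z_h$ by the constant $z$. This does not change the distribution given the context, so $\chi$ still fails. Put $h'=3-h$. Modulo 2, the left side of (4) now equals $mZ_{h'}$ plus a constant, and the right side equals $zZ_{h'}$. We make the two sides equal in two steps.

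1. Suppose that $m\not\equiv z\pmod 2$. Since $m\ge6$, two of the nodes $Y_{h',1},\dots,Y_{h',m}$ lie in the same one of the five sets $A$, $B$, $C$, $S$ and $\Delta\setminus(A\cup B\cup C\cup S)$. Replace one of these two variables by a constant, using the value prescribed by $e_C$ if they lie in $C$. Before the change each of the two determined the other, and the context was possible. So the event $X_C=e_C$ is unchanged, as are the partitions of the sample space generated by $X_A$, $X_B$ and $X_S$. Hence $\chi$ still fails.
2. The two sides of (4) now differ by a constant. If it is 1, exchange the values of one $Y$-variable outside $C$.

The resulting distribution violates $\chi$ and satisfies (4) almost surely. Its roots are independent, and every other variable is a function of its parents. All contexts in the label of $T\to Q$ are impossible, and the labels at $W$ hold because $Q=T$. It is therefore a model, which contradicts the assumption that $\chi$ is implied. □

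PROOF OF THEOREM 13. By Lemma 14, $\phi$ is implied. Consider a $k$-derivation of $\phi$, where we may assume that $k\ge2$. The variables are binary, so an application of the RC-rule can be carried out one variable at a time, with at most two premises in each step. We may thus assume that every statement outside $I_{loc}(G_L^m)$ follows from at most $k$ earlier ones. All statements in the derivation are implied by $G_L^m$.

Every $P_y$ satisfies the local CI statements and the label statements at $W$. A label statement of $T\to Q$ can fail in $P_y$ only if its context is possible, and this determines $y$. So $|\mathrm{Bad}(\chi)|\le1$ for $\chi\in I_{loc}(G_L^m)$. On the other hand, under every $P_y$ the variables $Z_1,O_1,O_2$ are independent and uniform, and $W=Z_1\oplus O_1\oplus O_2$. So $|\mathrm{Bad}(\phi)|=4^m$.

Let $\chi$ be the first statement in the derivation with $|\mathrm{Bad}(\chi)|=4^m$. It follows from at most $k$ earlier statements, and every $P_y$ violates one of them. By Lemma 15, each of them fails for at most four $y$. Hence $4^m\le4k$. □

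## 4. Implication in databases and team semantics

Independence atoms [21], or embedded multivalued dependencies, are the qualitative counterparts of CI statements. The CSI-atoms of [6, Section 4.2] play the same role for CSI statements. We consider them over the given outcome spaces.

**Definition 16.** A *team* is a set $M\subseteq\mathcal X_\Delta$. It satisfies $X_A\perp X_B\mid X_C=e_C,X_S$ if, for all $s,s'\in M$ with $s_C=s'_C=e_C$ and $s_S=s'_S$, some $s^*\in M$ agrees with $s$ on $A\cup C\cup S$ and with $s'$ on $B$. A statement is *team-implied* by $G_L$ if it holds in all teams that satisfy $I_{loc}(G_L)$.

**Lemma 17.** *The nonempty teams that satisfy $I_{loc}(G_L)$ are exactly the supports of the models of $G_L$. Every implied statement is team-implied.*

PROOF. By (1), a statement that holds in a distribution holds in its support; see also [6, Proposition 28]. It therefore suffices to show that every nonempty team $M$ satisfying $I_{loc}(G_L)$ is the support of a model.

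For each parent configuration $u$ of $j$ that occurs in $M$, let $D_j(u)=\{s_j:s\in M,\ s_{\Pi_j}=u\}$, and let $X_j$ be uniform on $D_j(u)$ given $u$. Choose the other conditional distributions arbitrarily. Suppose that $x$ lies in the projection of $M$ to $\{1,\dots,j-1\}$. By the local CI statement of $j$, the values that extend $x$ within $M$ are exactly those in $D_j(x_{\Pi_j})$. By induction on $j$, the product of the conditional distributions has support $M$. The label statements give $D_j(u)=D_j(v)$ for linked $u,v$ that occur in $M$. By Lemma 3 the product is a model. □

For DAGs the probabilistic and qualitative notions of implication coincide [6, Theorem 19]. For LDAGs they do not.

**Example 2.** Take binary variables with roots $X_1,X_2,X_3$ and edges $X_1\to X_4\leftarrow X_2\to X_5\leftarrow X_3$. Let $X_1\to X_4$ and $X_3\to X_5$ vanish if $X_2=0$. Consider the statement $X_1\perp X_3\mid\{X_4,X_5\}$.

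It is not implied. Let the roots be uniform, and put $X_4=X_1X_2$ and $X_5=X_2X_3$. Given $X_4=X_5=0$, the value $(0,0)$ of $(X_1,X_3)$ has probability $2/5$ and each other value has probability $1/5$. This violates (1).

It is team-implied. Let $s,s'$ lie in the support of a model and agree on $X_4$ and $X_5$. If $s_2=s'_2$, then $\{X_1,X_4\}\perp\{X_3,X_5\}\mid X_2$ provides $s^*$. Otherwise one of them has $X_2=0$. The independence of the roots and the labels then show that $s^*=(s_1,0,s'_3,s_4,s_5)$ is possible.

Nevertheless, the same bounds hold for both notions.

**Theorem 18.** *Theorem 4 holds for team-implication. So does Theorem 13, with teams in place of distributions in Definition 12.*

PROOF. If $(N,\psi)$ has no winning strategy, then $X_a\perp X_b$ is team-implied by Proposition 8 and Lemma 17. If it has one, then the support of the model in Proposition 8 violates the statement. This gives the lower bounds.

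By Lemmas 9 and 17, the nonempty teams satisfying $I_{loc}(G_L)$ are the sets $M_\pi$ with $\pi$ admissible. To refute a statement, guess $\pi$ and $s,s'\in M_\pi$ as in Definition 16. Then verify that $\pi$ is admissible and that no suitable $s^*\in M_\pi$ exists. This takes exponential time in general. For a bounded number of parents it takes polynomial time with an NP oracle.

For Theorem 13, the statement $\phi$ is team-implied by Lemmas 14 and 17. All distributions used in Lemma 15 and in the final counting argument are uniform on affine subspaces of $\{0,1\}^n$. Their conditional and marginal distributions are again uniform on their supports. Such a distribution therefore satisfies a CSI statement if and only if its support does. Hence both arguments apply to the supports. □

## 5. Conclusion

We have shown that deciding whether a statement holds in all distributions satisfying the local statements of an LDAG is coNEXP-complete, and $\Pi_2^p$-complete for each fixed bound $d\ge3$ on the number of parents. The implied statements cannot all be derived by reasoning by cases and sound rules with boundedly many premises. The same holds for teams, although the two notions of implication differ.

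The constructions depend on zero probabilities, through at most two agreement nodes. The LDAGs of Theorem 13 also contain a node with many parents. We do not know whether rules with a bounded number of premises can be complete when the number of parents is bounded.
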